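# Is SoftRank Direct When One Scoring Function Must Serve All Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned ranker usually applies one scoring function to every document and then sorts. Since information retrieval (IR) measures are discontinuous, the function is trained on a surrogate. Existing guarantees for SoftRank need separated scores and a small smoothing parameter. Calibration theory avoids these conditions, but it lets the scores be chosen afresh for every query.

We compare a scoring function with the best measurable document-wise scoring function, or equivalently with the best value attainable in a universal model. We assume that the documents within a list have distinct feature vectors. For NDCG with a convex discount, including standard untruncated NDCG, and for Expected Reciprocal Rank (ERR), we prove that the regret in the measure is at most **five** times the regret in SoftRank's objective. This holds for every query distribution, list length and smoothing parameter, with no margin. For standard NDCG and ERR, five is optimal.

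The guarantee comes from SoftRank's approximation that pairwise comparisons are independent. The exact expectation of NDCG under score noise is inconsistent on a distribution that we construct, with lists of at most four documents. This covers the Plackett–Luce objective of policy-gradient methods. We also show that SoftRank can fail if the discount is not convex or the model is finite-dimensional and linear.

## I. Introduction

Algorithms such as SoftRank [2], SVM-MAP [3] and ApproxNDCG [4] are said to optimize IR measures directly, although each optimizes a surrogate. He and Liu [1] asked whether such a surrogate yields the ranker that the measure itself would select. They bounded the difference between SoftNDCG and NDCG when all score gaps exceed a margin and the smoothing parameter $\sigma_s$ is small relative to it. They also noted that a very small $\sigma_s$ is impractical. The analysis of ApproxNDCG in [4] needs a score gap as well.

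Later work studied calibration. Certain convex surrogates are calibrated for NDCG [5, 6, 7], while no convex function of the scores is calibrated for Average Precision (AP) or ERR [8]. This theory optimizes each query separately. A document-wise scoring function cannot do so, because one feature vector may meet different competitors and carry different labels in different queries. The best function must compromise among queries, and its query-by-query regret need not vanish.

Less is known for document-wise functions. Consistency has been proved for AUC with independently drawn documents [9]. The bounds of [10], for pairwise ranking with abstention, contain additive minimizability gaps, and that work also rules out nontrivial bounds for equicontinuous classes without abstention. StochasticRank [11] removes smoothing bias by shifting the noise according to the labels and letting it vanish. Ramp-type surrogates [12] avoid the difficulty by never exceeding the measure. SoftRank does exceed it. Two questions therefore remain: a) at a fixed $\sigma_s$, does nearly optimizing SoftRank's objective nearly optimize the measure among document-wise functions? b) would the exact smoothed measure, which SoftRank approximates, do better?

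The table summarizes our answers for standard NDCG. It assumes distinct feature vectors within lists, and regrets are taken over all measurable document-wise functions.

| Surrogate | Best $C$ in: regret $\le C\,\cdot$ surrogate regret |
|---|---|
| SoftRank, any $\sigma_s$ | exactly $5$ |
| ApproxNDCG, any scale | exactly $2$ |
| Exact smoothing (Gaussian, Plackett–Luce) | none; inconsistent |
| Any convex loss bounded below | none; inconsistent |

The last row adapts known results [7, 8]. To our knowledge the other rows are new. All statements concern near-maximizers of an objective. We make no claim about the cost of finding them.

Sections II and III set up the framework and the surrogates. Section IV defines directness and gives a criterion for it. Section V analyzes SoftRank and ApproxNDCG, and Section VI analyzes exact smoothing. Section VII treats convex losses, nonconvex discounts and linear models.

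## II. General Framework of Document-wise Ranking

A query consists of a finite list $\mathbf x=(x_1,\dots,x_n)$ of **pairwise distinct** points of $\mathcal X=\mathbb R^d$ and labels $\mathbf y\in\{0,\dots,K-1\}^n$, where $K\ge2$. Queries follow an arbitrary distribution $P$, under which $n$ may be unbounded.

A scoring function is a Borel map $f:\mathcal X\to\mathbb R$. Ties are broken by a fixed Borel injection $\iota:\mathcal X\to[0,1)$. Thus $x\succ_f x'$ means that $(f(x),\iota(x))$ is lexicographically larger than $(f(x'),\iota(x'))$. For an order $\succ$, put
$$z_{ij}=\mathbf 1[x_i\succ x_j],\qquad r_j=\sum_{i\ne j}z_{ij}.$$

An IR measure is a function $E(\succ,\mathbf y)\in[0,1]$. Our main examples are
$$\mathrm{NDCG}=\frac1{G_{\max}}\sum_j(2^{y_j}-1)D(r_j),\qquad \mathrm{ERR}=\sum_j\frac{R_j\prod_{i\ne j}(1-R_iz_{ij})}{1+r_j}.$$
The discount $D$ is nonnegative and nonincreasing, with $D(0)=1>D(1)$. The *standard* discount is $1/\log_2(2+r)$. The normalizer $G_{\max}$ is the largest attainable sum, and NDCG is $0$ if all labels vanish. In ERR, $R_j\in[0,1]$ is a function of $y_j$ that vanishes exactly when $y_j=0$.

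Call a query *simple* if one document has label $1$ and the others have label $0$. If that document has rank $r$, then NDCG equals $D(r)$, AP equals $1/(1+r)$, and ERR is a fixed multiple of $1/(1+r)$. On simple queries we therefore treat all three measures as $D(r)$. We write
$$\delta=1-D(1),\qquad \Delta=1-2D(1)+D(2),\qquad \nabla\varphi(r)=\varphi(r+1)-\varphi(r).$$

A surrogate is a function $\hat E(\mathbf s,\mathbf y)$ of the scores $s_j=f(x_j)$, to be maximized. Define
$$M(f)=\mathbb E_P\,E(\succ_f,\mathbf y),\qquad S(f)=\mathbb E_P\,\hat E(\mathbf s,\mathbf y),$$
and let $M^*$ and $S^*$ be their suprema over all scoring functions.

A model $\mathcal H$ is *universal* if, for every probability measure on $\mathcal X$, every scoring function is an almost-everywhere limit of members of $\mathcal H$. Neural networks of unrestricted width and tree ensembles of unrestricted size are examples.

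For a bounded continuous surrogate, restricting to a universal model changes nothing. Indeed, as $\eta\downarrow0$, the function $f+\eta\iota$ has no ties and induces $\succ_f$ with probability tending to one. Approximate it almost everywhere under the law of a random document of a random query. A diagonal argument gives $h_k\in\mathcal H$ with $M(h_k)\to M(f)$ and $S(h_k)\to S(f)$.

## III. The Formulation of the Surrogates

Let $F$ be a centered Gaussian or logistic distribution function of any scale, and let $\pi_{ij}=F(s_i-s_j)$. SoftRank uses $F(t)=\Phi(t/(\sqrt2\sigma_s))$.

**SoftRank.** Call a measure *rank-convex* if it is given as $E=\sum_j\psi_j((z_{ij})_{i\ne j})$, where each $\psi_j$ is nonnegative and has the form
$$\psi_j(z)=\sum_{T\subseteq[n]\setminus\{j\}}\varphi_{j,T}\Big(\sum_{i\in T}z_i\Big).$$
The $\varphi_{j,T}$ are convex sequences, which may depend on the labels. The SoftRank objective is
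$$\hat E_{\rm soft}=\sum_j\mathbb E\,\psi_j((Z_{ij})_{i\ne j}),\qquad Z_{ij}\sim\mathrm{Bernoulli}(\pi_{ij})\ \text{independently}.$$
For NDCG, with any discount, this is the SoftNDCG computed by the recursion of [2].

NDCG is rank-convex when $D$ is convex. ERR is rank-convex too. With $c_i=1-u(1-R_i)$, its $j$th term equals $R_j\int_0^1\prod_i(1-c_iz_i)\,du$. The product is the mean of $(1-\sum_{i\in T}z_i)_+$ over a random set $T$ that contains each $i$ independently with probability $c_i$.

**ApproxNDCG** [4] replaces $r_j$ in standard NDCG by $\sum_{i\ne j}\pi_{ij}$.

**Exact smoothing** is the expected measure after sorting $s_j+\xi_j$, where the $\xi_j$ are i.i.d. with a continuous distribution function. Gaussian noise gives the quantity that SoftRank approximates. Gumbel noise gives the expected measure of a Plackett–Luce ranker, as optimized in [13].

We will use two properties of $G(t)=2F(-t)$ on $[0,\infty)$. First, $G$ is log-concave and $G(0)=1$, so
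$$G(a+b)\le G(a)G(b).\tag{1}$$
Second, $G$ is convex. Integration by parts shows that $wG''(w)$ is the density of a positive random variable $W$ satisfying
$$G(t)=\mathbb E(1-t/W)_+.\tag{2}$$

## IV. Directness Evaluation Metric

**Definition.** A surrogate is *$C$-direct* if
$$M^*-M(f)\le C\,\big(S^*-S(f)\big)\qquad\text{for all }P\text{ and }f.$$
It is *consistent* if, for every $P$, $S(f_t)\to S^*$ implies $M(f_t)\to M^*$.

To prove directness we cannot repair one query at a time, since the repairs may conflict. We instead reorder the whole feature space at once.

A *reordering* uses a shared random seed $\tau$ and i.i.d. marks $\xi_j$, independent of each other and of the query. It sorts the documents lexicographically by a Borel key $\kappa(\tau,x_j,\xi_j)\in\mathbb R^k$. Distinct documents must receive distinct keys, whatever their marks.

**Lemma 1.** *The expected measure of any reordering is at most $M^*$.*

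*Proof.* Partition $\mathcal X$ into $2^l$ cells according to $\lfloor2^l\iota(x)\rfloor$, and give i.i.d. marks to the cells. Once the seed and marks are fixed, the key is a Borel function of $x$. On each list its order is induced by $\sum_{i=1}^k\eta^i\kappa_i$ for all small $\eta>0$. By bounded convergence, its expected measure is at most $M^*$.

Now average over the seed and marks. If the documents of a list lie in different cells, their marks are i.i.d. The probability of this event tends to one as $l\to\infty$. ∎

**Theorem 1.** *Let $\hat E\ge0$ tend to $E(\succ,\mathbf y)$ whenever $s_i-s_j\to\infty$ for all $x_i\succ x_j$. Let $C\ge1$. Suppose that for every $f$ there is a reordering $\succ'$ such that, on every query,*
$$\hat E(\mathbf s,\mathbf y)\le\frac1C\,E(\succ_f,\mathbf y)+\Big(1-\frac1C\Big)\mathbb E\,E(\succ',\mathbf y).\tag{3}$$
*Then $\hat E\le1$, $S^*=M^*$, and $\hat E$ is $C$-direct.*

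*Proof.* The first claim is immediate. By Lemma 1,
$$S(f)\le \frac1C M(f)+\Big(1-\frac1C\Big)M^*.$$
Hence $S^*\le M^*$ and $M^*-M(f)\le C(M^*-S(f))$. Also $S(t^2f+t\iota)\to M(f)$ as $t\to\infty$, which gives $S^*\ge M^*$. ∎

## V. Analysis of SoftRank

**Theorem 2.** *At every scale of $F$, the SoftRank objective of every rank-convex measure is $5$-direct, and ApproxNDCG is $2$-direct. In both cases $S^*=M^*$.*

The reordering is as follows. Draw $W$ as in (2) and an independent $U$ uniform on $[0,1]$. Put a score $s$ in block $\beta(s)=\lfloor s/W+U\rfloor$. By (2), two scores at distance $t$ share a block with probability $G(t)$. This is the random binning used in [14].

Give each document a uniform mark $\xi\in\{1,2,3,4\}$, and let $\succ'$ sort by
$$\big(\beta(f(x)),\ \xi,\ -f(x),\ -\iota(x)\big).$$
Thus each block is reversed and dealt into four piles, as in an inverse $4$-shuffle [15]. The *mixed order* is $\succ_f$ with probability $1/5$ and $\succ'$ otherwise.

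We need two lemmas before proving the theorem. Write $Y\ge_{\rm cx}Y'$ if $\mathbb E\varphi(Y)\ge\mathbb E\varphi(Y')$ for every convex $\varphi$. The first lemma describes a single block.

**Lemma 2.** *Let $(p_0,p_0')=(0,1)$, and let $(p_k,p_k')=(k/4,(k-1)/4)$ for $k=1,\dots,4$. Choose $k$ uniformly from $\{0,\dots,4\}$. Given $k$, let $Y_{a,b}$ be the sum of independent $\mathrm{Bin}(a,p_k)$ and $\mathrm{Bin}(b,p_k')$ variables. Then*
$$Y_{a,b}\ge_{\rm cx}\mathrm{Bin}(a+b,1/2).$$

*Proof.* We use induction on $a+b$, the case $a+b=0$ being trivial. The map $(p,p')\mapsto(1-p',1-p)$ permutes the five pairs, so $a+b-Y_{a,b}$ has the law of $Y_{b,a}$. We may therefore assume $a\ge b$ and $a\ge1$.

Let $\zeta$ be an independent fair bit. By induction it suffices to prove $Y_{a,b}\ge_{\rm cx}Y_{a-1,b}+\zeta$. Let $Y^{(k)}$ denote $Y_{a-1,b}$ conditioned on $k$. Then
$$\mathbb E\varphi(Y_{a,b})-\mathbb E\varphi(Y_{a-1,b}+\zeta)=\frac15\sum_{k=0}^4\Big(p_k-\frac12\Big)\mathbb E\,\nabla\varphi(Y^{(k)}).$$
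The coefficients sum to zero and $\nabla\varphi$ is nondecreasing. So it suffices to show, for each integer $t$ and with $P_k=\Pr(Y^{(k)}\ge t)$, that
$$2(P_4-P_0)+(P_3-P_1)\ge0.$$

Stochastic monotonicity gives $P_3\ge P_1$. Moreover $Y^{(0)}=b$ and $Y^{(4)}=a-1+\mathrm{Bin}(b,3/4)$. Hence $P_4\ge P_0$ unless $a=b=t$. In that case
$$P_4-P_0=-4^{-b},\qquad P_1=0,\qquad P_3\ge2^{-b}\ge2\cdot4^{-b}.$$
The inequality holds in every case. ∎

**Lemma 3.** *Fix a query, a document $j$ and a set $T\subseteq[n]\setminus\{j\}$. Let $R$ be the number of documents of $T$ above $j$ in the mixed order. Then $R\ge_{\rm cx}\sum_{i\in T}Z_{ij}$.*

*Proof.* Let $T_-$ and $T_+$ be the documents of $T$ below and above $j$ under $\succ_f$. Let $a$ and $b$ count those that share the block of $j$. Documents in other blocks keep their relation to $j$.

Given the blocks, $R$ has the law of $|T_+|-b+Y_{a,b}$. Here $k=0$ corresponds to $\succ_f$, and $k=5-\xi_j$ corresponds to $\succ'$. For convex $\varphi$, Lemma 2 gives $\mathbb E\varphi(R)\ge\mathbb E\Psi(a,b)$, where
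$$\Psi(a,b)=\mathbb E\,\varphi\big(|T_+|+\mathrm{Bin}(a,\tfrac12)-\mathrm{Bin}(b,\tfrac12)\big)$$
and the binomials are independent.

Each of $\nabla_a^2\Psi$, $\nabla_b^2\Psi$ and $-\nabla_a\nabla_b\Psi$ is one quarter of an average of values of $\nabla^2\varphi$. Thus $\Psi$ is convex in each variable and has nonpositive mixed differences.

Let $t_1\le t_2\le\cdots$ be the score gaps from $j$ to $T_-$, and let $t_1'\le t_2'\le\cdots$ be those to $T_+$. Since blocks are intervals, (1) gives
$$\Pr(a\ge k,\ b\ge l)=G(t_k+t_l')\le G(t_k)G(t_l')=\Pr(a\ge k)\Pr(b\ge l).$$
We also have the expansion
$$\Psi(a,b)=\Psi(a,0)+\Psi(0,b)-\Psi(0,0)+\sum_{k,l\ge1}\nabla_a\nabla_b\Psi(k-1,l-1)\,\mathbf 1[a\ge k,\ b\ge l].$$
It follows that replacing $a$ and $b$ by independent copies cannot increase $\mathbb E\Psi$.

Next let $\tilde a=\sum_kI_k$, with independent $I_k\sim\mathrm{Bernoulli}(G(t_k))$. It has the same mean as $a$. For every integer $l\ge0$,
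$$\mathbb E(\tilde a-l)_+\le\mathbb E\sum_{k>l}I_k=\sum_{k>l}\Pr(a\ge k)=\mathbb E(a-l)_+.$$
Hence $a\ge_{\rm cx}\tilde a$. Define $\tilde b$ likewise and independently. Convexity in each variable now yields
$$\mathbb E\varphi(R)\ge\mathbb E\Psi(\tilde a,\tilde b).$$

In the last expectation, a document at gap $t$ changes sides with probability $G(t)/2=F(-t)$, independently of the others. The resulting count has the law of $\sum_{i\in T}Z_{ij}$. ∎

*Proof of Theorem 2.* Apply Lemma 3 to every $\varphi_{j,T}$ and sum. This gives (3) with $C=5$.

For ApproxNDCG, let $\succ'$ sort by $(\beta(f(x)),-f(x),-\iota(x))$, and mix it equally with $\succ_f$. A pair at gap $t$ is inverted with probability $G(t)/2$, so the mean rank of $j$ is $\sum_{i\ne j}\pi_{ij}$. The standard discount is convex on $[0,\infty)$, and Jensen's inequality gives (3) with $C=2$.

Both surrogates satisfy the limit condition of Theorem 1, which completes the proof. ∎

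Theorem 2 turns any generalization bound for the surrogate into one for the measure. We record the simplest instance.

**Corollary 1.** *Let $\hat f$ maximize the average SoftRank objective of a rank-convex measure on $m$ i.i.d. queries, over a finite class $\mathcal H_m$ fixed in advance. With probability at least $1-\rho$,*
$$M^*-M(\hat f)\le5\Big(S^*-\max_{\mathcal H_m}S\Big)+10\sqrt{\frac{\ln(2|\mathcal H_m|/\rho)}{2m}}.$$
*If $\mathcal H_m$ consists of the first $m$ members of a countable universal model, then $M(\hat f)\to M^*$ almost surely for every $P$, with $\sigma_s$ held fixed.*

*Proof.* Combine Theorem 2 with Hoeffding's inequality and a union bound. For the second claim take $\rho=m^{-2}$ and apply the Borel–Cantelli lemma. ∎

We next show that the constants cannot be improved.

**Theorem 3.** *For standard NDCG and for ERR, SoftRank is not $C$-direct for any $C<5$, even on finitely supported distributions of simple queries with at most three documents. ApproxNDCG is not $C$-direct for any $C<2$.*

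The proof uses random triples whose middle item cannot be ranked last with probability much above $1/3$. The first step of the next lemma is an existence argument for sequences with nearly indistinguishable subsequences, of the kind constructed in [16].

**Lemma 4.** *For each $m\ge2$ there are an integer $N$ and a random sequence $\theta_1<\dots<\theta_{2m+2}$ in $[N]$ with the following property. Let $(\chi_i)$ be any exchangeable sequence independent of $\theta$. Let $(u,v,w)$ be a uniformly chosen triple of the items $(\theta_i,\chi_i)$, listed in increasing order of index. For any Borel total order on items, put*
$$\alpha=\Pr(u\succ v),\qquad p=\Pr(u\succ v,\ w\succ v).$$
*Then $3p\le4\alpha(1-\alpha)+10/m$.*

*Proof.* We first make the laws of the subsequences $\theta_A$, $|A|=3$, pairwise within $1/m$ in total variation. Consider functions $\phi_{AB}$ from triples of $[N]$ to $[0,1]$, and the payoff
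$$\sum_{A,B}\big(\phi_{AB}(\theta_A)-\phi_{AB}(\theta_B)\big).$$
Color each triple by rounding all its values $\phi_{AB}$ to a sufficiently fine grid. The number of colors depends only on $m$. For large $N$, Ramsey's theorem supplies a monochromatic sequence $\theta$, whose payoff is at most $1/m$.

By the minimax theorem, one law of $\theta$ has expected payoff at most $1/m$ against all $\phi$. The maximum over $\phi$ is the sum of the total variation distances, so this law is as required. Attaching the $\chi_i$ preserves the distances.

Rename the items $x_{-m},\dots,x_{m+1}$. Every increasing triple has a law within $1/m$ of that of $(u,v,w)$. Put
$$A=\frac1m\sum_{i=1}^m\mathbf 1[x_{-i}\succ x_0],\qquad B=\frac1m\sum_{i=1}^m\mathbf 1[x_i\succ x_0].$$
Let $p_u$ and $p_w$ be the probabilities that $u$ and $w$ are ranked last, so that $p_u+p+p_w=1$. Expanding the products gives
$$\mathbb EA^2\le p_w+\frac2m,\qquad \mathbb EB^2\le p_u+\frac2m,\qquad \mathbb EAB\ge p-\frac1m.$$
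The index triples $(-i,0,1)$ and $(0,i,m+1)$ give $|\mathbb E(A-B)-(2\alpha-1)|\le2/m$. Therefore
$$(2\alpha-1)^2-\frac4m\le\mathbb E(A-B)^2\le1-3p+\frac6m,$$
which rearranges to the claim. ∎

*Proof of Theorem 3.* Identify $[N]$ with points of $\mathcal X$, and draw $(u,v,w)$ from Lemma 4 with constant $\chi$. Put $z=\mathbf 1[u\succ v]$ and $z'=\mathbf 1[w\succ v]$. Choose one of the following simple queries with probability proportional to its weight.

| List | Relevant document | Value | Weight |
|---|---|---|---|
| $u,v,w$ | $v$ | $1-\delta(z+z')+\Delta zz'$ | $1$ |
| $u,v$ | $u$ | $1-\delta+\delta z$ | $1+\Delta/(3\delta)$ |
| $v,w$ | $w$ | $1-\delta+\delta z'$ | $1$ |

For both measures $\Delta>0$. After one positive affine rescaling of $M$ and $S$,
$$M=\mathbb E(3zz'+z)=3p+\alpha,\qquad S=\mathbb E(3\pi_{uv}\pi_{wv}+\pi_{uv}).$$
Lemma 4 gives
$$M^*\le\max_\alpha(5\alpha-4\alpha^2)+\frac{10}m=\frac{25}{16}+\frac{10}m.$$

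Take $f_\eta(i)=\eta i$ with $\eta>0$. Then $M(f_\eta)=0$, whereas $S(f_\eta)\to5/4$ as $\eta\downarrow0$. Since $S^*=M^*$, being $C$-direct requires $(C-1)M^*\ge5C/4$. Letting $m\to\infty$ gives $25(C-1)\ge20C$, that is, $C\ge5$.

For ApproxNDCG, use a single query with $r+1$ documents of label $1$ and one of label $0$. Place $r$ relevant documents at the top with gaps tending to infinity. Place the irrelevant document just above the remaining one. The ratio of the regrets tends to
$$\frac{D(r)-D(r+1)}{D(r)-D(r+\frac12)},$$
which tends to $2$ as $r\to\infty$. ∎

## VI. Is Exact Smoothing Direct?

Under score noise, the comparisons of one document with its competitors are dependent. SoftRank ignores this dependence. Restoring it destroys the guarantee of Theorem 2.

**Theorem 4.** *Let the measure be standard NDCG, AP or ERR, and let the surrogate be its exact smoothing.*

1. *There is $c>0$ such that, for every $\varepsilon>0$, some finitely supported $P$ on simple queries of at most three documents and some $f$ satisfy $S^*-S(f)\le\varepsilon$ and $M^*-M(f)\ge c$.*
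2. *There are a single distribution $P$ on simple queries of at most four documents and a sequence $f_t$ such that $S(f_t)\to S^*=M^*$ but $\lim M(f_t)<M^*$.*

For part 2 we superimpose infinitely many instances of Lemma 4 and force the ranker to select one of them. Combining ordering instances with a dictatorship test is an idea from hardness of approximation [17]. The test rests on the following form of the Friedgut–Kalai–Naor theorem [18].

Its proof follows the usual hypercontractive argument. We use the standard consequence that $\|g\|_2\le C_1\|g\|_1$ for polynomials $g$ of degree at most two in independent $\mathrm{Bernoulli}(1/3)$ variables, where $C_1$ is absolute [19, Chapter 10].

**Lemma 5.** *Let $J_1,J_2,\dots$ be independent and uniform on $\{1,2,3\}$, and put $w^i=(\mathbf 1[J_t=i])_{t\ge1}$. For a Borel function $c:\{0,1\}^{\mathbb N}\to\{0,1\}$, let*
$$\gamma=\mathbb E\big(c(w^1)+c(w^2)+c(w^3)-1\big)^2.$$
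*Then $\Pr(c(w^1)\ne w^1_t)\le C_0\gamma$ for some $t$, where $C_0$ is absolute.*

*Proof.* By enlarging $C_0$, we may assume that $\gamma$ is below a small absolute constant. Expand $c$ in the orthonormal product basis of the $\mathrm{Bernoulli}(1/3)$ measure. The bits $w_t^1$ and $w_t^2$ have correlation $-1/2$, so
$$\gamma=(3\mathbb Ec-1)^2+3\sum_{T\ne\emptyset}\Big(1+2\big(-\tfrac12\big)^{|T|}\Big)\hat c(T)^2.$$
Let $\ell$ be the part of $c$ of degree at most one, and put $a_t=\hat c(\{t\})$. Then $\|c-\ell\|_2^2\le\gamma$ and $|\mathbb Ec-1/3|\le\sqrt\gamma$. In particular, $A=\sum_ta_t^2$ is close to $2/9$.

Since $c^2=c$,
$$\|\ell^2-\ell\|_1=\|(\ell-c)(\ell+c-1)\|_1\le2\sqrt\gamma.$$
Apply the norm comparison to the conditional expectations of $\ell^2-\ell$ given finitely many coordinates. Their degree-two coefficients are $2a_sa_t$. Passing to the limit gives
$$A\big(A-\max_ta_t^2\big)\le\sum_{s\ne t}a_s^2a_t^2=O(\gamma).$$

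Thus $c$ is within squared distance $O(\gamma)$ of a function of one coordinate $w_t$. After rounding, it agrees with one of $0,\,1,\,w_t,\,1-w_t$ outside a set of probability $O(\gamma)$. Of these, only $w_t$ has mean near $1/3$. ∎

*Proof of Theorem 4.* Exact smoothing is the value of the reordering with key $(f(x)+\xi,\iota(x))$. Hence $S^*\le M^*$ by Lemma 1.

For part 1, use the three queries in the proof of Theorem 3 with equal weights. Then $M=c_0+\Delta p/3$ for a constant $c_0$, and Lemma 4 gives $M^*\le c_0+\Delta/9+O(1/m)$. We have $M(f_\eta)=c_0$. The noisy order of $f_\eta$ becomes uniform as $\eta\downarrow0$, so $S(f_\eta)\to c_0+\Delta/9$. The regret is therefore at least $\Delta/9$, while the surrogate regret is arbitrarily small.

We prove part 2 in four steps.

*1) The documents.* For $t\ge1$ let $m_t=2^t$ and $L_t=2m_t+2$. Draw independent sequences $\theta^t$ in $[N_t]$ from Lemma 4 with parameter $m_t$. Independently, draw i.i.d. uniform variables $U_t^i\in(0,1)$ for $i,t\ge1$. Define
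$$x^i=\big(\theta^t_{\lceil L_tU_t^i\rceil}\big)_{t\ge1}.$$
Let $J_t$ be the index of the median of $U_t^1,U_t^2,U_t^3$, and define $w^1,w^2,w^3$ as in Lemma 5. Add one fixed document $o$.

The disjoint union of $\prod_t[N_t]$, $\{0,1\}^{\mathbb N}$ and $\{o\}$ is homeomorphic to a compact subset of the line. We regard it as a subset of $\mathcal X$. The seven documents $x^1,x^2,x^3,w^1,w^2,w^3,o$ are almost surely distinct.

Put $B=\mathbf 1[x^2\succ x^1,\ x^3\succ x^1]$ and $\varepsilon_t=5/m_t$. Every order $\succ_f$ satisfies
$$\Pr(B=1\mid J_t=1)\le\tfrac13+\varepsilon_t.\tag{4}$$
Indeed, given $J_t=1$, the three indices $\lceil L_tU_t^i\rceil$ fail to be distinct with probability at most $3/L_t$. When they are distinct, $x^1$ is the middle item of a triple distributed as in Lemma 4. The coordinates other than $t$ form the exchangeable sequence $\chi$. That lemma bounds the conditional probability by $1/3+10/(3m_t)$, and (4) follows.

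*2) The queries.* For an order on the seven documents, put $c_i=\mathbf 1[w^i\succ o]$ and $e=\mathbf 1[w^1\succ x^1]$. Define
$$h=\frac32\sum_t\varepsilon_t\Big(w_t^1-\frac13\Big),$$
$$V=e\Big(B-\frac13\Big)-|e-c_1|-6C_0(c_1+c_2+c_3-1)^2-c_1h.$$
Note that $|h|\le5$.

Each of the four terms of $V$ depends on the order only through comparisons of one pivot with at most three other documents. The pivots are $x^1$, $w^1$, $o$ and $o$. For both $D(r)=1/\log_2(2+r)$ and $D(r)=1/(1+r)$, direct evaluation gives $\nabla^kD(0)\ne0$ for $k\le3$.

The multilinear polynomial $D(\sum_{i\in T}z_i)$ has top coefficient $\nabla^{|T|}D(0)$. By triangularity, these polynomials span all functions of three bits. Hence $V$ is an affine combination of the values of finitely many simple queries of length at most four. Its coefficients are bounded random variables that do not depend on the order.

Negative coefficients can be removed, because on any list
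$$-D(r_j)=\sum_{i\ne j}D(r_i)-\text{constant}.$$
Let $P$ be the law of these queries, weighted by their coefficients and normalized. After one positive affine rescaling, $M(f)$ equals $\mathbb EV$ under $\succ_f$, and $S(f)$ equals $\mathbb EV$ under the noisy order. For the latter we use that a noisy order restricts to the noisy order of each sublist.

*3) No scoring function has positive value.* Fix $f$ and put $c(w)=\mathbf 1[w\succ_f o]$. Let $\gamma$ and $t$ be as in Lemma 5. Pointwise,
$$e(B-\tfrac13)-|e-c_1|\le c_1(B-\tfrac13),\qquad |B-\tfrac13-h|\le6.$$
Using Lemma 5 and then (4), we obtain
$$\begin{aligned}M(f)&\le\mathbb E\big[c(w^1)(B-\tfrac13-h)\big]-6C_0\gamma\\&\le\mathbb E\big[w_t^1(B-\tfrac13-h)\big]\\&\le\frac{\varepsilon_t}3-\frac32\cdot\frac29\,\varepsilon_t=0.\end{aligned}$$
Thus $S^*\le M^*\le0$.

*4) A misleading sequence.* Define
$$f_t(o)=0,\qquad f_t(w)=t(2w_t-1),\qquad f_t(x)=\frac{x_t}{2tN_t},$$
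and let $f_t$ vanish elsewhere.

Under $\succ_{f_t}$ we have $c_i=w_t^i$ and $e=c_1$. Given $J_t=1$, the event $B=1$ requires two of the indices in coordinate $t$ to coincide. Therefore
$$M(f_t)=\frac13\Big(\Pr(B=1\mid J_t=1)-\frac13\Big)-\frac{\varepsilon_t}3\longrightarrow-\frac19.$$

After noise is added, $c_i=w_t^i$ and $e=c_1$ still hold with probability tending to one. With probability tending to one, the order of $x^1,x^2,x^3$ is that of their noise variables alone. That order is uniform and independent of $J_t$. Hence $S(f_t)\to0$, and step 3 gives $S^*=M^*=0$. ∎

The distribution in part 2 is deliberately intricate. Part 1 shows that the absence of a distribution-free guarantee is already visible on finite data.

## VII. Analysis of the Remaining Cases

The last theorem compares SoftRank with convex losses. It also shows why Theorem 2 needs a convex discount and does not extend to linear models.

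**Theorem 5.**

1. *A finite surrogate that is concave in the scores and bounded above is inconsistent for NDCG, AP and ERR. This includes the negative of the SVM-MAP loss.*
2. *SoftNDCG is consistent if and only if its discount is convex. In particular, it is inconsistent for standard NDCG truncated at any $k\ge2$.*
3. *Let the Borel map $g:\mathcal X\to\mathbb R^k$ take infinitely many values, and let $\mathcal H=\{\omega\cdot g:\omega\in\mathbb R^k\}$. For SoftNDCG, there are a finitely supported $P$ and $c>0$ such that every $f\in\mathcal H$ with $S(f)>\sup_{\mathcal H}S-c$ satisfies $M(f)\le\sup_{\mathcal H}M-c$.*

*Proof.* 1) As in [7, 8], the obstruction is a conflict among pairwise preferences. Choose $i\in\mathbb Z_N$ uniformly, where $N\ge3$, and present $(i,i+1)$ with $i$ relevant.

The function $S$ is concave and invariant under cyclic shifts, so constant scores approach its supremum. It is also continuous, so we may add an arbitrarily small function increasing on $0,\dots,N-1$. The resulting order is wrong on $N-1$ of the $N$ queries. The decreasing order is wrong on only one.

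2) Sufficiency is Theorem 2. Conversely, suppose $\nabla^2D(r)=-\lambda<0$. Use documents $1,2,3$ and $r$ auxiliary documents, with the following simple queries:

- the full list with $v$ relevant, of weight $1$, for each $v\in\{1,2,3\}$;
- the pairs $(1,2),(2,3),(3,1)$ with the first document relevant, each of weight $\lambda/(2\delta)$;
- each pair of an auxiliary document and some $v\in\{1,2,3\}$, with the auxiliary document relevant, of weight $1/\delta$.

Sending the auxiliary scores to $+\infty$ cannot decrease $S$. Indeed, raising one of their comparison probabilities by $\eta$ gains $\eta$ in the third group and loses at most $\eta$ in the first.

In that limit, put $b_i=2\pi_{i,i+1}-1$, with indices modulo $3$. Expanding, and omitting the normalization of the weights, gives
$$S=\text{constant}+\frac\lambda4\big(b_1+b_2+b_3+b_1b_2+b_2b_3+b_3b_1\big).$$
Up to order and a common sign, $(b_1,b_2,b_3)=(x,y,-z)$, where
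$$x=1-G(a),\qquad y=1-G(b),\qquad z=1-G(a+b)$$
for some $a,b\ge0$. By (1) and the convexity of $G$, we have $x+y-xy\le z\le x+y$. The linear terms therefore sum to at most $xy$. Since $z\ge\max(x,y)$, the quadratic terms sum to $xy-z(x+y)\le-xy$.

Thus $S$ approaches its supremum when the three scores approach a tie, in any order. The order $3\succ2\succ1$ gets one of the three pairs right, while its reverse gets two. All other queries have the same total value under both orders. This proves inconsistency.

For truncation at $k\ge2$, we have $\nabla^2D(k-2)=1/\log_2k-2/\log_2(k+1)<0$.

3) Fix a small $\varepsilon>0$, and take a finite set $A$ of more than $(1+2/\varepsilon)^k$ values of $g$. On the span of $A-A$, use the norm whose unit ball is $\mathrm{conv}(A-A)$. The set $A$ has diameter at most one, so a volume comparison gives a nonzero $v_0\in A-A$ of norm at most $\varepsilon$. A basic optimal solution of the linear program defining the norm gives
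$$v_0=-\sum_{i=1}^l\lambda_iv_i,\qquad\lambda_i>0,\qquad\sum_i\lambda_i\le\varepsilon,$$
with linearly independent $v_1,\dots,v_l\in A-A$.

For each $v_i$, take a simple two-document query whose relevant-minus-irrelevant difference is $v_i$. Give $v_0$ weight $3/2$ and the others weight $1$. Maximizing $S$ over $\mathcal H$ amounts to minimizing
$$L(\omega)=\tfrac32F(-\omega\cdot v_0)+\sum_{i=1}^lF(-\omega\cdot v_i).$$
Choosing $\omega\cdot v_i=\varepsilon^{-1/2}$ for all $i\ge1$ gives
$$\inf L\le\tfrac32F(\sqrt\varepsilon)+kF(-\varepsilon^{-1/2})<\tfrac45$$
when $\varepsilon$ is small.

If $\omega\cdot v_0\ge0$, then $t=-\min_{i\ge1}\omega\cdot v_i$ is nonnegative and $\omega\cdot v_0\le\varepsilon t\le t$. In that case $L(\omega)\ge F(-t)+F(t)=1$. Every near-minimizer therefore misorders the query of weight $3/2$.

On the other hand, choose $\omega\cdot v_i>0$ for $i\ge2$ and make $\omega\cdot v_1$ sufficiently negative. This misorders only one query, of weight $1$. ∎
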